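\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,url}

\newcommand{\spqldiff}{\text{SPARQL}^{\text{DIFF}}}
\newcommand{\spqlexs}{\text{SPARQL}^{\text{NEX}}_{\text{safe}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\error}{\mathit{error}}
\newcommand{\AAND}{\mathbin{\text{AND}}}
\newcommand{\UNION}{\mathbin{\text{UNION}}}
\newcommand{\OPT}{\mathbin{\text{OPT}}}
\newcommand{\FILTER}{\mathbin{\text{FILTER}}}
\newcommand{\MINUS}{\mathbin{\text{MINUS}}}
\newcommand{\DIFF}{\mathbin{\text{DIFF}}}
\newcommand{\NEX}{\mathbin{\text{NOT-EXISTS}}}
\newcommand{\lojoin}{\mathbin{{\sqsupset}\mkern-4mu{\Join}}}
\newcommand{\ev}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{A Short Proof that Simple Difference Expresses Negation in SPARQL}
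\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem, stated by Angles and
Gutierrez, that the W3C SPARQL algebra is equivalent to a core algebra whose
only negation of multisets is simple difference. We work in their setting:
bag semantics, finitely many variables per query, no blank nodes, and filters
built from equality and bound. The proof consists of two identities, obtained
by splitting both operands according to the variables they bind.
One further induction gives their theorem on graph patterns, without its
safety hypothesis, for NOT-EXISTS evaluated by substitution (a substituted
variable counts as bound).
Finally, we show that the exponential size of the split is unavoidable for
identities written without shared subexpressions.
\end{abstract}

\section{Introduction}

SPARQL offers several ways of discarding a solution because some other
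solution exists. Angles and Gutierrez \cite{AG} proposed to reduce them to one
operator, \emph{simple difference}, called DIFF at the level of graph
patterns. Their Theorem~1 says that projection, selection, join, union and
simple difference form an algebra equivalent to the W3C SPARQL algebra. Their
Theorem~2 says that AND, UNION, FILTER and DIFF express every graph pattern
in which NOT-EXISTS is used safely.

The difficulty is that the solutions of a query need not bind the same
variables. The proofs in \cite{AG} take six lemmas, and the rewritings given
there for difference, minus and NOT-EXISTS fail on small examples
(Section~\ref{sec:types}). The statements are nevertheless true. The closest
earlier work is that of Kontchakov and Kostylev \cite{KK}, who studied the
mutual expressibility of the non-monotone operators. They showed that the
filter condition of OPTIONAL can be eliminated, with an exponential blowup
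that is necessary under complexity-theoretic assumptions. Later work on bag
semantics \cite{AG2,AGH} takes the reduction of OPT and MINUS from the
earlier papers.

The idea of splitting an operand by its bound variables is taken from
\cite{KK}. When errors count as false, our Lemma~\ref{lem:diff} is essentially
their rewriting. The simplification proposed here is to split \emph{both}
operands and to use no other device. The identity for minus then merely
restates its definition, with no renaming of variables (an operation that the
algebra lacks). Errors need no analysis of the filter condition, and
cardinalities are settled by a single remark. Theorem~1 follows from two
identities, with no projection, fresh variable, fresh constant or
intermediate language.

The same split gives Theorem~2, and the safety hypothesis is never needed.
For this we join the outer pattern with each triple pattern of the inner one,
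which is the usual decorrelation technique for SQL (see \cite{NK}).
The elimination of EXISTS was studied by Kaminski, Kostylev and Cuenca Grau
\cite{KKC} in a language with projection, and that of nesting in Datalog by
Hern\'andez, Gutierrez and Angles \cite{HGA2}. None of our proofs depends on
a cited result.

\paragraph{Organization of the paper.}
Section~\ref{sec:patterns} fixes the definitions, and
Section~\ref{sec:types} shows what a proof has to overcome.
Both theorems are proved in Section~\ref{sec:power}.
Section~\ref{sec:cost}, which the proofs do not use, explains why the split
cannot be avoided. Section~\ref{sec:concl} concludes.

\section{SPARQL graph patterns}
\label{sec:patterns}

We use the language of \cite[Sec.~2]{AG}.

\paragraph{RDF graphs and mappings.}
A \emph{term} is an IRI or a literal, and a \emph{graph} is a set of RDF
triples of terms. A \emph{mapping} $\mu$ is a partial function from variables
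to terms. It \emph{binds} the variables of its domain $\dom(\mu)$, and $\mu_0$
is the mapping that binds none. We write $\mu_1\sim\mu_2$, and say that the
mappings are \emph{compatible}, if they agree wherever both are defined.
For a multiset $\Omega$ of mappings, $\dom(\Omega)$ is the union of their
domains. The variables of a formula or pattern $\alpha$ form the set
$\var(\alpha)$.

A \emph{selection formula} $F$ is built with $\land,\lor,\neg$ from atoms
$?X=c$, $?X={?Y}$ and $\bound(?X)$. Its value $\mu(F)$ is one of
$\false<\error<\true$. An equality has value $\error$ if one of its variables
is unbound, and otherwise atoms have their evident value. The connectives
$\land$ and $\lor$ take the minimum and the maximum, and $\neg$ exchanges
$\true$ and $\false$ and fixes $\error$. As a formula, $\true$ abbreviates
$\bound(?X)\lor\neg\bound(?X)$.

\paragraph{W3C SPARQL algebra.}
There are seven operators on multisets of mappings.
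\begin{itemize}
\item \emph{Projection} $\pi_W(\Omega)$ restricts each occurrence of a mapping
to the variables in $W$.
\item \emph{Selection} $\sigma_F(\Omega)$ keeps the $\mu\in\Omega$ with
$\mu(F)=\true$.
\item \emph{Join} $\Omega_1\Join\Omega_2$ has one occurrence of
$\mu_1\cup\mu_2$ for each pair of occurrences $\mu_1\in\Omega_1$,
$\mu_2\in\Omega_2$ with $\mu_1\sim\mu_2$.
\item \emph{Union} $\Omega_1\cup\Omega_2$ adds cardinalities.
\item \emph{Minus} $\Omega_1-\Omega_2$ keeps $\mu_1\in\Omega_1$ unless some
$\mu_2\in\Omega_2$ has $\mu_1\sim\mu_2$ and
$\dom(\mu_1)\cap\dom(\mu_2)\neq\emptyset$.
\item \emph{Difference} $\Omega_1\setminus_F\Omega_2$ keeps $\mu_1\in\Omega_1$
unless some $\mu_2\in\Omega_2$ \emph{blocks} it, that is, $\mu_1\sim\mu_2$ and
$(\mu_1\cup\mu_2)(F)\neq\false$.
\item \emph{Left-join} $\Omega_1\lojoin_F\Omega_2$ is
$\sigma_F(\Omega_1\Join\Omega_2)\cup(\Omega_1\setminus_F\Omega_2)$.
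\end{itemize}
A mapping that is kept retains its cardinality. Following a W3C erratum,
\cite{AG} also considers a second reading of difference, in which blocking
requires $(\mu_1\cup\mu_2)(F)=\true$. All results below hold for both readings.

\begin{definition}[Core SPARQL algebra \cite{AG}]
The \emph{simple difference} $\Omega_1\setminus\Omega_2$ keeps the mappings of
$\Omega_1$ that are compatible with no mapping of $\Omega_2$.
The \emph{core algebra} has the operators $\pi$, $\sigma$, $\Join$, $\cup$ and
$\setminus$.
\end{definition}

\paragraph{Syntax and semantics of graph patterns.}
A \emph{triple pattern} $t$ is a triple of terms and variables. On a graph $G$,
the multiset $\ev{t}$ of its \emph{solutions} contains, once each, the
mappings with domain $\var(t)$ that send $t$ to a triple of $G$.
\emph{Graph patterns} are built from triple patterns as follows. We identify
filter constraints with selection formulas.
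\begin{itemize}
\item AND, UNION, MINUS, DIFF and FILTER $F$ are evaluated by $\Join$, $\cup$,
$-$, $\setminus$ and $\sigma_F$.
\item $\ev{P_1\OPT P_2}$ is $\ev{P_1}\lojoin_F\ev{P_3}$ if $P_2$ has the form
$(P_3\FILTER F)$, and $\ev{P_1}\lojoin_{\true}\ev{P_2}$ otherwise.
\item $\ev{P\NEX Q}$ keeps the $\mu\in\ev{P}$ with $\ev{\mu(Q)}=\emptyset$.
\end{itemize}
Here $\mu(Q)$ results from replacing each $?X\in\dom(\mu)$ by $\mu(?X)$ in all
triple patterns and filters of $Q$. We write $F_\mu$ for what a filter $F$
becomes. The atoms created in this way are left implicit in \cite{AG}, and we
give them their natural values. In particular $\bound(c)$ is $\true$, as in
\cite{HGA}. Two patterns are \emph{equivalent} if they have the same multiset
of solutions on every graph.

\section{Types of negation in SPARQL}
\label{sec:types}

Two examples show how the other negations differ from simple difference.
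In both, $\mu$ is the mapping that binds only $?X$, to $a$.

\subsubsection{Difference and minus.}
Let $\Omega_1=\{\mu_0,\mu\}$. Then
\[
\Omega_1\setminus_{\bound(?X)}\{\mu_0\}\;=\;\Omega_1-\{\mu\}\;=\;\{\mu_0\}.
\]
No expression $\Omega_1\setminus\Theta$ has this value: it equals $\Omega_1$
if $\Theta$ is empty, and it lacks $\mu_0$ otherwise. The rewritings in
\cite[Lemmas 1 and 3]{AG} have this form.

\subsubsection{Negation by NOT-EXISTS.}
On the graph $\{(a,p,b)\}$, let
\[
P=(?X\;p\;b),\qquad Q=((?X\;p\;?Y)\MINUS(?X\;p\;?Z)).
\]
The pattern $Q$ has no solution, so $\ev{P\DIFF Q}=\{\mu\}$. The two sides of
$\mu(Q)$ share no variable, so $\mu(Q)$ has a solution and
$\ev{P\NEX Q}=\emptyset$. The variable $?X$ is safe in $Q$ in the sense of
\cite{AG}. Thus safety does not allow replacing NOT-EXISTS by DIFF, as is done
in \cite[Lemma 6]{AG}.

\section{Expressive Power}
\label{sec:power}

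We consider algebra expressions whose operands are arbitrary multisets of
mappings over a given finite set $U$ of variables, such as the variables of a
query. Two algebras are \emph{equivalent} if, for every $U$, each expression of
one has a counterpart in the other that returns the same multiset for all such
operands.

\subsection{The core SPARQL algebra}

\begin{definition}[Slices]
Let $W$ be a finite set of variables. For $D\subseteq W$, the \emph{slice}
$\Omega^D$ keeps the $\mu\in\Omega$ with $\dom(\mu)\cap W=D$.
\end{definition}

A slice is a selection. Its formula is the conjunction of $\bound(?X)$ for the
variables in $D$ and $\neg\bound(?X)$ for the other variables in $W$.
Below, $D$ and $E$ range over the subsets of $W$. An empty conjunction is
$\true$, and an empty union is a selection by $\neg\true$.

The slices partition $\Omega$. Hence an expression
$\bigcup_D(\Omega^D\setminus\Theta_D)$ returns mappings of $\Omega$ with their
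original cardinalities, and we only have to check which mappings it keeps.

\begin{lemma}
\label{lem:minus}
If $W\supseteq\dom(\Omega_1)\cap\dom(\Omega_2)$, then
\begin{equation}
\label{eq:minus}
\Omega_1-\Omega_2=
\bigcup_D\Bigl(\Omega_1^D\setminus
\bigcup_{E:\,E\cap D\neq\emptyset}\Omega_2^E\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
For any $W$, the right side keeps $\mu_1\in\Omega_1$ unless some compatible
$\mu_2\in\Omega_2$ shares a variable of $W$ with it. By hypothesis, every
shared variable is in $W$. \qed
\end{proof}

\begin{lemma}
\label{lem:diff}
Let $W=\var(F)$ and $J_{DE}=\Omega_1^D\Join\Omega_2^E$. Then
\begin{equation}
\label{eq:diff}
\Omega_1\setminus_F\Omega_2=
\bigcup_D\Bigl(\Omega_1^D\setminus\bigcup_E K_{DE}\Bigr),
\end{equation}
where $K_{DE}=J_{DE}\setminus\sigma_{\neg F}(J_{DE})$. Under the second
reading of difference, take $K_{DE}=\sigma_F(J_{DE})$ instead.
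\end{lemma}
\begin{proof}
All mappings of $J_{DE}$ bind the same variables of $F$, namely $D\cup E$.
Therefore
\begin{center}
$(*)$\quad compatible mappings of $J_{DE}$ give $F$ the same value.
\end{center}
So $K_{DE}$ consists of the mappings of $J_{DE}$ on which $F$ is not $\false$
(under the second reading, on which $F$ is $\true$).

Let $\mu_1\in\Omega_1^D$. If $\mu_2\in\Omega_2^E$ blocks $\mu_1$, then
$\mu_1\cup\mu_2$ lies in $K_{DE}$ and is compatible with $\mu_1$.
Conversely, let $\mu_1$ be compatible with $\mu_1'\cup\mu_2\in K_{DE}$, where
$\mu_1'\in\Omega_1^D$ and $\mu_2\in\Omega_2^E$. Then $\mu_1\sim\mu_2$, and
$\mu_1\cup\mu_2\in J_{DE}$ is compatible with $\mu_1'\cup\mu_2$. By $(*)$,
$\mu_2$ blocks $\mu_1$. \qed
\end{proof}

These two identities give the main theorem.

\begin{theorem}
\label{thm:algebra}
Under bag semantics, and over any finite set of variables, the core SPARQL
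algebra and the W3C SPARQL algebra are equivalent.
\end{theorem}
\begin{proof}
In a W3C expression, replace each left-join by its definition, each difference
by (\ref{eq:diff}), and each minus by (\ref{eq:minus}) with $W=U$.
In the other direction,
$\Omega_1\setminus\Omega_2=\Omega_1\setminus_{\true}\Omega_2$. \qed
\end{proof}

\subsection{$\spqldiff$: A core fragment for all graph patterns}

The language $\spqldiff$ consists of the patterns built from triple patterns
with AND, UNION, FILTER and DIFF. We call them \emph{core patterns} and write
them with the symbols of the algebra. Fix a finite nonempty set $U$ of
variables. All patterns in this subsection have their variables in $U$.
The right sides of (\ref{eq:minus}) and (\ref{eq:diff}) use no projection, so
they turn core patterns into core patterns. It remains to treat NOT-EXISTS.

\begin{lemma}
\label{lem:nex}
Let $Q$ be a graph pattern.
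\begin{enumerate}
\item[(a)] Let $S\subseteq U$, and let $A$ be a core pattern whose solutions
always have domain $S$. There is a core pattern $Q[A]$ whose set of solutions,
on every graph, is
\[
\{\mu\cup\nu\mid\mu\in\ev{A},\ \nu\in\ev{\mu(Q)}\}.
\]
\item[(b)] For every core pattern $P$, the pattern $(P\NEX Q)$ is equivalent to
$\bigcup_D\bigl(P^D\setminus Q[P^D]\bigr)$, where slices are taken with $W=U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $Q$, (a) implies (b). Indeed, all solutions of $P^D$ have domain $D$,
so $\mu\in\ev{P^D}$ is compatible with a solution $\mu'\cup\nu$ of $Q[P^D]$
exactly when $\mu=\mu'$. Thus $\mu$ is kept exactly when
$\ev{\mu(Q)}=\emptyset$.

We prove (a) by induction on $Q$, for all $A$ and $S$. A solution of a pattern
into which $\mu\in\ev{A}$ has been substituted binds no variable of $S$.
If $\mu,\mu'$ have domain $S$ and $\nu,\nu'$ bind no variable of $S$, then
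\begin{equation}
\label{eq:fibre}
\begin{gathered}
(\mu\cup\nu)\sim(\mu'\cup\nu')\iff\mu=\mu'\text{ and }\nu\sim\nu',\\
(\mu\cup\nu)(F)=\nu(F_\mu).
\end{gathered}
\end{equation}

Case (i): $Q$ is a triple pattern $t$. Take $Q[A]=A\Join t$. Its solutions are
the extensions of a $\mu\in\ev{A}$ to $S\cup\var(t)$ that send $t$ into the
graph, as required.

Case (ii): the outermost operator is AND, UNION, DIFF, FILTER or OPT.
Then $Q$ is evaluated by applying one of $\Join$, $\cup$, $\setminus$,
$\sigma_F$, $\lojoin_F$ to one or two proper subpatterns $Q_i$.
Substitution preserves the form of a pattern, so $\mu(Q)$ is evaluated by
applying the same operator, with $F_\mu$ for $F$, to the $\mu(Q_i)$.
Let $Q[A]$ apply the operator to the $Q_i[A]$, expanding a left-join by its
definition and (\ref{eq:diff}). By (\ref{eq:fibre}), solutions with different
$\mu$ are never compatible, and for a fixed $\mu$ every compatibility test and
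every filter has the same outcome as in $\mu(Q)$. Also
$(\mu\cup\nu)\cup(\mu\cup\nu')=\mu\cup(\nu\cup\nu')$. So $\mu\cup\nu$ is
returned exactly when $\nu\in\ev{\mu(Q)}$.

Case (iii): $Q=(Q_1\MINUS Q_2)$. Apply the right side of (\ref{eq:minus}) to
$Q_1[A]$ and $Q_2[A]$, taking for $W$ the variables of $U$ outside $S$.
It keeps $\mu\cup\nu$ unless a compatible solution of $Q_2[A]$ shares a
variable outside $S$ with it. By (\ref{eq:fibre}), this means unless some
$\nu'\in\ev{\mu(Q_2)}$ is compatible with $\nu$ and shares a variable with it.

Case (iv): $Q=(Q_1\NEX Q_2)$. Let $Q[A]$ be the core pattern that (b), applied
to $Q_2$, gives for $(Q_1[A]\NEX Q_2)$. It keeps $\mu\cup\nu$ exactly when the
pattern $(\mu\cup\nu)(Q_2)=\nu(\mu(Q_2))$ has no solution, which is the
condition for $\mu(Q)$ to keep $\nu$. \qed
\end{proof}

\begin{theorem}
\label{thm:patterns}
Every graph pattern of Section~\ref{sec:patterns} is equivalent, under bag
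semantics, to a pattern of $\spqldiff$. In particular, $\spqldiff$ contains
the fragment $\spqlexs$ of \cite{AG}.
\end{theorem}
\begin{proof}
We use induction on the pattern. A triple pattern is a core pattern.
For $(P\NEX Q)$, replace $P$ by an equivalent core pattern, leave $Q$ as it
is, and apply Lemma~\ref{lem:nex}(b). Any other pattern is evaluated by
applying an algebra operator other than projection to proper subpatterns.
Apply that operator to their core equivalents and, if it is minus or
left-join, expand it as in Theorem~\ref{thm:algebra}. \qed
\end{proof}

\section{Size of the rewritings}
\label{sec:cost}

One might hope to prove Theorem~\ref{thm:algebra} with identities of fixed
size and no slices. There are none. The argument below combines inputs over a
single term, as in the conditional lower bound of \cite{KK}, with the counting
of negations along a chain, due to Markov \cite{Markov} for circuits and to
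Morizumi \cite{Morizumi} for formulas. Expressions are regarded as trees, so a
repeated subexpression is counted each time it occurs.

\begin{proposition}
\label{prop:size}
Let $U=\{?X_1,\dots,?X_n\}$ with $n\geq1$, and let
$F=\bigwedge_i\bound(?X_i)$. A core expression in $\Omega_1,\Omega_2$ that
equals $\Omega_1\setminus_F\Omega_2$ for all operands over $U$ has at least
$2^n$ simple differences. One that equals $\Omega_1-\Omega_2$ has at least $n$.
\end{proposition}
\begin{proof}
Fix a term $c$, and for $S\subseteq U$ let $\mu_S$ have domain $S$ and constant
value $c$. We use only these mappings, which are pairwise compatible and closed
under union and restriction. Keep $\Omega_1$ fixed, and let $\Omega_2$ grow
from $\emptyset$ by one mapping per step. For a core expression $e$, let $d(e)$
count the steps at which some mapping disappears from the value of $e$.

For the two operands, $d=0$. A projection, selection, join or union loses a
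mapping only when one of its arguments does. The value of $e_1\setminus e_2$ is
that of $e_1$ if $e_2$ is empty, and is empty otherwise. So it loses a mapping
only when $e_1$ does or when $e_2$ becomes nonempty. Between two steps of the
latter kind, $e_2$ loses a mapping. Hence
$d(e_1\setminus e_2)\leq d(e_1)+d(e_2)+1$. By induction, $e$ has at least
$d(e)$ simple differences.

For difference, let $\Omega_1$ contain all the $\mu_S$, and insert all of them
into $\Omega_2$ in order of nondecreasing $|S|$. If $S'$ is the complement of
$S$ in $U$, then $\mu_{S'}$ is blocked exactly by the $\mu_T$ with
$T\supseteq S$. It therefore disappears when $\mu_S$ is inserted, and
$d=2^n$. For minus, let $\Omega_1$ contain the $n$ mappings $\mu_{\{?X_i\}}$
and insert these one at a time. Each removes only itself, so $d=n$. \qed
\end{proof}

For this $F$ the two readings of difference coincide, and (\ref{eq:diff}) with
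$K_{DE}=\sigma_F(J_{DE})$ has exactly $2^n$ simple differences. So the first
bound is attained. The second bound shows that no single core expression
defines minus over all sets of variables. The reference to a finite set of
variables in Theorem~\ref{thm:algebra} is therefore necessary.

\section{Conclusions}
\label{sec:concl}

Once both operands are sliced by the variables they bind, the equivalence of
the core algebra and the W3C algebra comes down to identities
(\ref{eq:minus}) and (\ref{eq:diff}). The same slices remove NOT-EXISTS from
all graph patterns of \cite{AG}, safe or not. The rewritings are exponential
in the number of variables involved, and for difference this cost cannot be
avoided by an identity without shared subexpressions. Features outside the
language of \cite{AG}, such as blank nodes or projection inside NOT-EXISTS,
have not been considered.

\begin{thebibliography}{10}

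\bibitem{AG}
Angles, R., Gutierrez, C.: Negation in SPARQL. arXiv:1603.06053 (2016)

\bibitem{AG2}
Angles, R., Gutierrez, C.: The multiset semantics of SPARQL patterns.
In: International Semantic Web Conference (2016). arXiv:1610.04315

\bibitem{AGH}
Angles, R., Gutierrez, C., Hern\'andez, D.: Multiset semantics in SPARQL,
Relational Algebra and Datalog. Semantic Web (2026). arXiv:2605.00417

\bibitem{HGA}
Hern\'andez, D., Gutierrez, C., Angles, R.: Correlation and substitution in
SPARQL. arXiv:1606.01441 (2016)

\bibitem{HGA2}
Hern\'andez, D., Gutierrez, C., Angles, R.: The problem of correlation and
substitution in SPARQL (extended version). arXiv:1801.04387 (2018)

\bibitem{KKC}
Kaminski, M., Kostylev, E.V., Cuenca Grau, B.: Query nesting, assignment, and
aggregation in SPARQL 1.1. ACM Transactions on Database Systems 42(3) (2017)

\bibitem{KK}
Kontchakov, R., Kostylev, E.V.: On expressibility of non-monotone operators in
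SPARQL. In: Principles of Knowledge Representation and Reasoning (KR),
pp. 369--379. AAAI Press (2016)

\bibitem{Markov}
Markov, A.A.: On the inversion complexity of a system of functions.
Journal of the ACM 5(4), 331--334 (1958)

\bibitem{Morizumi}
Morizumi, H.: Limiting negations in formulas. In: Automata, Languages and
Programming (ICALP). Springer (2009)

\bibitem{NK}
Neumann, T., Kemper, A.: Unnesting arbitrary queries. In: Datenbanksysteme
f\"ur Business, Technologie und Web (BTW) (2015)

\end{thebibliography}

\end{document}
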